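# How Sparse Can a Neural Tree Be?

Claude

*Autonomous unpublished manuscript*

**Abstract** A neural tree is a network whose hidden layers identify the leaf of a decision tree into which an input falls. The usual construction has two hidden layers. For a tree with $k$ leaves it uses about $k\log k$ connections if the tree is balanced, and up to about $k^2/2$ otherwise. We ask how many connections are necessary when the threshold units may have arbitrary real weights and the network may be deeper. With two hidden layers, the usual construction, stripped of redundant conditions, is optimal up to a constant factor for every tree with distinct splits. With three hidden layers, the worst case drops to $\Theta(k\log k)$. With four it is $\Theta(k\log\log k/\log\log\log k)$. With six, every tree in every dimension needs only $O(k)$ connections. This determines the optimal order at every fixed depth except five, where a factor $\log^*k$ remains. For generic leaf values, the lower bounds at depths two and three apply to every threshold network that computes the tree estimate.

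**Keywords** Decision trees · Neural trees · Sparsity · Threshold networks · Depth hierarchy

## 1 Introduction

Translating a decision tree into a network supplies both an architecture and a starting point for training. The classical translation [15][4] has one unit per split in the first hidden layer and one unit per leaf in the second, and it joins each leaf to its ancestors. It underlies neural random forests [2], sparse tree-based initialization [13] and the near-optimal sparse neural trees (NSNT) of Chakraborty [5]. Its stated advantage over a fully connected network is a parameter count of order $k\log k$ for $k$ leaves. That count assumes a balanced tree. For an unbalanced tree it can be quadratic [2], which is the order of full connectivity between the two layers. Deeper translations exist [9][19], but their depth grows with that of the tree. Kumar [12] studies the norm that one hidden layer needs to represent a tree. To our knowledge, the least possible number of connections has not been studied.

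The aim of this paper is to *find the sparsest neural tree of each depth*. Let $W_L(k)$ be the number of connections needed, in the worst case, to translate a tree with $k$ leaves into a threshold network with $L$ hidden layers. We prove that

$$
\begin{gathered}
W_2(k)=\Theta(k^2),\qquad W_3(k)=\Theta(k\log k),\qquad W_4(k)=\Theta\Big(\frac{k\log\log k}{\log\log\log k}\Big),\\
W_5(k)=O(k\log^*k),\qquad W_L(k)=\Theta(k)\quad\text{for each fixed }L\ge 6 .
\end{gathered}\tag{1}
$$

Thus one extra layer gives every tree the count claimed for balanced trees, and no better worst-case count is possible at that depth. Four extra layers give a bounded number of connections per leaf.

The closest earlier work is in circuit complexity. Finding the leaf of a path-shaped tree amounts to computing all prefix ORs of its split bits. Chandra, Fortune and Lipton [6] showed that constant-depth circuits for this task need superlinear size without negation, and only linear size with it. Their lower bound does not cover threshold units with weights of both signs, and their construction concerns a single path. For general trees, methods for path products [1] give slightly superlinear size at constant depth. Our three-layer construction is a standard separator argument of that kind. The known lower bounds for threshold circuits in [10][11] concern parity and other highly sensitive functions. Our contributions are the lower bounds at depths two, three and four, the matching construction at depth four, and the linear construction for all trees.

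Section 2 gives the formulation. Section 3 proves the upper bounds in (1), and Section 4 proves the lower bounds. Section 5 compares the constructions.

## 2 Formulation of Deep Neural Trees

Logarithms are to base 2, and $\log^*k$ is the number of times the logarithm must be applied to bring $k$ down to at most 1.

### 2.1 Background: Regression Trees

Let $T$ be a binary tree on $C^p=[0,1]^p$ with $k\ge2$ leaves. Each internal node $v$ has a cell and a split $(i_v,\alpha_v)$, where $\alpha_v$ is interior to the range of the coordinate $x^{(i_v)}$ on the cell. The *split bit*

$$z_v=\mathbb 1\{x^{(i_v)}\ge\alpha_v\}$$

selects a child of $v$. We write $\lambda=\lambda(x)$ for the leaf reached by $x$. Given leaf values $y_\ell$, the tree estimate is $t(x)=y_{\lambda(x)}$.

For a nonempty set $I$ of leaves, the *induced tree* $T_I$ is obtained by deleting the branches that contain no leaf of $I$ and suppressing the nodes left with one child. If $\lambda\in I$, then $T_I$ sends the input to $\lambda$ as well.

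The *comb* with $n=k-1$ splits tests $x^{(1)},\dots,x^{(n)}$ in turn against $1/2$ and stops at the first split bit equal to 1. Its first $n$ leaves have the indicators

$$E_i(z)=z_i\prod_{j<i}(1-z_j),\qquad i=1,\dots,n. \tag{2}$$

### 2.2 Neural Trees of Depth $L$

A *threshold unit* outputs 1 if an affine function of its inputs is nonnegative, and 0 otherwise. The $\pm1$ coding of [5] is equivalent. The first hidden layer reads $x$, and each later layer reads the preceding one. A *connection* is a nonzero weight entering a hidden unit. Weights are arbitrary real numbers, so the first layer may use oblique hyperplanes unrelated to the tree.

**Definition 1** A threshold network with $L$ hidden layers is a *neural tree of depth $L$* for $T$ if the indicator of each leaf is a unit of its last hidden layer. It *spans* $T$ if each leaf indicator is an affine combination of the units of that layer. We write $W_L(T)$ for the least number of connections in a neural tree of depth $L$ for $T$, and $W_L(k)$ for the maximum of $W_L(T)$ over all trees with $k$ leaves in all dimensions.

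A neural tree spans $T$, and it computes $t$ when the leaf values are used as output weights. Its leaf units are nonconstant, so $W_L(T)\ge k$. The NSNT network, before its activations are smoothed, is a neural tree of depth two.

**Remark 1** Suppose that the leaf values are linearly independent over $\mathbb Q$, as almost all choices are. Then *every* threshold network with affine output $t=w_0+\sum_h w_hh$ spans $T$. Indeed, take a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb Q$ that sends $y_\ell$ to 1 and the other leaf values to 0. The units $h$ take values in $\{0,1\}$, so $\mathbb 1\{\lambda=\ell\}=\psi(w_0)+\sum_h\psi(w_h)h$.

## 3 Sparsity of the Proposed Constructions

In this section the split bits are free Boolean variables. A *scheme of depth $L$* has the split bits as layer 1, and threshold units in layers $2,\dots,L-1$ that may read any earlier layer. It expresses each leaf indicator as a conjunction of these bits and units or their complements. Its *cost* is the number of connections entering layers $2,\dots,L-1$, plus the total length of the conjunctions.

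Let $\gamma_L(k)$ be the worst value of the least cost per leaf, over trees with at most $k$ leaves. It is nondecreasing in $k$ and nonincreasing in $L$, and $\gamma_L(1)=0$. A conjunction is a threshold unit, and a connection that skips layers can be replaced by a chain of copying units. Hence

$$W_L(k)\le k+Lk\,\gamma_L(k). \tag{3}$$

Suppose that the leaves are partitioned into blocks of size at most $m$. Suppose also that, for each block $I$, the event $\lambda\in I$ is a conjunction of at most $b$ units below layer $L$ or their complements, and that building all these units takes $w$ connections. We have $\lambda=\ell\in I$ exactly when $\lambda\in I$ and $T_I$ sends the input to $\ell$. Merging the two conjunctions gives a scheme whose cost per leaf is at most

$$w/k+b+\gamma_L(m). \tag{4}$$

We use one special kind of unit. Given a list of bits $s_1,\dots,s_m$ with labels $o_1,\dots,o_m\in\{0,1\}$ and a default label $o_{m+1}$, a *priority unit* returns the label of the first bit equal to 1, or the default if there is none. As is well known, it is the threshold unit

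$$\mathbb 1\Big\{\sum_{j=1}^m(2o_j-1)2^{-j}s_j+(2o_{m+1}-1)2^{-m-1}\ge0\Big\}.$$

Order the children of every node so that the first has no more leaves than the second, and number the leaves $0,\dots,k-1$ from left to right. A *flag* for an interval $I$ of leaves is a bit $f_I$ that equals 1 when $\lambda\in I$ and equals 0 when $\lambda>\max I$. Its value for $\lambda<\min I$ is unrestricted, which makes it cheap. The next lemma combines the count of light edges from [16] with the idea behind Blum's conversion of trees into decision lists [3].

**Lemma 1 (Flags)** *(a) Every interval $I$ has a flag in layer 2 with at most $|I|+\log k$ connections.*

*(b) Given flags for a partition of the leaves into intervals, the event that $\lambda$ lies in a prescribed union of these intervals is computed by one unit with one connection per interval.*

*Proof* (a) Follow the path from the root to the leaf $\mu=\max I$, and build a list along the way.

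- Where the path takes the first child, list the event that the split bit selects the second child, with label 0.
- Where it takes the second child and the first child has a leaf in $I$, list the event that the split bit selects the first child, with label 1.

The default label is 1. There are at most $\log k$ entries of the first kind, since each such step at least halves the number of leaves. There are at most $|I|$ of the second kind, since the subtrees involved are disjoint.

If $\lambda=\mu$, no listed event occurs. If $\lambda\ge\min I$ and $\lambda\ne\mu$, the first listed event to occur is at the node where the paths to $\lambda$ and $\mu$ separate. Its label is 1 exactly when $\lambda<\mu$. So the priority unit of this list is a flag.

(b) The first interval whose flag equals 1 is the one containing $\lambda$, so a priority unit suffices. ∎

**Theorem 1 (Upper bounds)** *We have*

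$$W_3(k)=O(k\log k),\quad W_4(k)=O\Big(\frac{k\log\log k}{\log\log\log k}\Big),\quad W_5(k)=O(k\log^*k),$$

*and $W_L(k)=O(k)$ for each fixed $L\ge6$.*

*Proof* By (3), it suffices to bound $\gamma_L(k)$.

**Designing three hidden layers:** Descend from the root through larger children until a node $v$ with at most $2k/3$ leaves is reached. It has more than $k/3$ leaves. One unit with fewer than $k$ connections tests whether the input reaches $v$. Apply (4) to the leaves below $v$ and the remaining leaves. This gives $\gamma_3(k)\le2+\gamma_3(\lfloor2k/3\rfloor)$, so $\gamma_3(k)=O(\log k)$.

**Designing four hidden layers:** Let $k$ be large. Write the leaf numbers with $H=\lceil\log k\rceil$ binary digits, position 0 being the least significant. An *$h$-block* is a nonempty set consisting of all leaves with given digits in the positions $h,\dots,H-1$. There are at most $2k2^{-h}$ such blocks. Put

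$$b=\lceil\sqrt{\log H}\,\rceil,\qquad h_0=\lceil\log H\rceil,\qquad h_{r+1}=\min(bh_r,H).$$

Let $q$ be the first index with $h_q=H$, so that $q\le1+\log H/\log b$.

Layer 2 holds a flag for every $h_r$-block with $r<q$. By Lemma 1(a), each $r$ costs at most $k+2k2^{-h_r}H\le3k$.

Divide the positions $h_0,\dots,H-1$ into their $2b$ residue classes modulo $2b$. For each class $D$ and each pattern $\pi\in\{0,1\}^D$, layer 3 will have a unit that tests whether $\lambda$ has the digits $\pi$ on $D$. Say that an $h$-block *agrees* with $\pi$ if its digits match $\pi$ at all positions of $D$ that are at least $h$. Start from the $H$-block, and repeatedly replace each agreeing $h_{r+1}$-block by its $h_r$-blocks. The result is a partition into agreeing $h_0$-blocks, all of whose leaves have the pattern, and disagreeing blocks, none of whose leaves has it. Lemma 1(b) gives the required unit.

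For a fixed $D$, an $h_r$-block is used only if the $h_{r+1}$-block containing it agrees with $\pi$. This leaves at most $h_{r+1}/(2b)+1\le h_r/2+1$ digits of $\pi$ free. Layer 3 therefore costs at most

$$2b\sum_{r<q}2k2^{-h_r}\,2^{h_r/2+1}=O(bk).$$

Each $h_0$-block has at most $2H$ leaves, and its indicator is a conjunction of $2b$ of these units. By (4),

$$\gamma_4(k)\le\gamma_4(2H)+O(q+b)=\gamma_4(2H)+O(\log H/\log\log H).$$

Applying this bound once more, and then $\gamma_4\le\gamma_3$, gives $\gamma_4(2H)=O(\log\log H)$. Hence $\gamma_4(k)=O(\log H/\log\log H)$.

**Designing five hidden layers:** Cut the leaves into consecutive blocks of size $m=\lceil\log k\rceil$. Group the blocks into at most $q=\lceil\sqrt{k/m}\,\rceil$ consecutive rows of $q$ blocks. The last block and the last row may be shorter. Layer 2 holds flags for all blocks and all rows, at cost $O(k)$.

Layer 3 holds the indicators of the rows, by Lemma 1(b), and priority units $g_1,\dots,g_q$. The list of $g_j$ runs through the rows in order. For each row it contains the flag of the $j$th block, if that block exists, with label 1, followed by the flag of the row with label 0.

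All flags belonging to rows before the row of $\lambda$ vanish, and the flag of that row equals 1. So $g_j$ equals the flag of the $j$th block in the row of $\lambda$, and the position of the block of $\lambda$ within its row is the least $j$ with $g_j=1$. Layer 4 holds the indicators of the $q$ possible positions.

Layers 3 and 4 cost $O(q^2)=O(k)$, and a block is specified by its row and position. By (4), $\gamma_5(k)\le\gamma_5(\lceil\log k\rceil)+O(1)$. Thus $\gamma_5(k)=O(\log^*k)$.

**Designing six hidden layers:** Cut the leaves into at most $m=\lceil\sqrt k\,\rceil$ intervals $I$ of size at most $m$. The trees $T_I$ have different shapes, but the Euler tour technique [17] lets them share one subnetwork. Walk around each $T_I$ in depth-first order. The walk has at most $4m$ steps, each descending or ascending an edge. Call an edge *violated* if the split bit at its upper end selects the other child.

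- Layer 2 holds the flags $f_I$.
- Layer 3 holds the indicators $\mathbb 1\{\lambda\in I\}$. For each edge $e$ of each $T_I$, it also holds $a_{I,e}=f_I\cdot\mathbb 1\{e\text{ is violated}\}$.
- Layer 4 holds priority units $d_s$ and $u_s$ for $1\le s\le4m$. The list of $d_s$ runs through the intervals in order. For each $I$ it contains $a_{I,e}$ with label 1 if step $s$ of the walk on $T_I$ descends $e$, and then, in all cases, $f_I$ with label 0. The unit $u_s$ is defined in the same way for ascending steps.
- Layer 5 holds $Z_t=\mathbb 1\{\sum_{s\le t}(d_s-u_s)\le0\}$ for $0\le t\le4m$.

Each layer costs $O(m^2)=O(k)$.

Suppose that $\lambda\in I$. All list entries from earlier intervals vanish, and $f_I=1$. Hence $d_s$ indicates that step $s$ in $T_I$ descends a violated edge, and $u_s$ indicates that it ascends one. The sum defining $Z_t$ is therefore the number of violated edges between the root of $T_I$ and the node visited at time $t$. If the leaf $\ell\in I$ is visited at time $t(\ell)$, it follows that

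$$\mathbb 1\{\lambda=\ell\}=\mathbb 1\{\lambda\in I\}\cdot Z_{t(\ell)}$$

for all inputs. These conjunctions have total length $2k$, so $\gamma_6(k)=O(1)$. ∎

**Remark 2** These networks can be smoothed for training as in [5]. Use the $\pm1$ coding, shift the offsets beyond the first layer so that no unit is ever exactly at its threshold, and replace each threshold by $\tanh(\beta\,\cdot)$. As $\beta\to\infty$, the output tends to $t(x)$ for every $x$ off the split hyperplanes.

The priority units have weights of widely different sizes. Each can be replaced by the linear-size, constant-depth prefix circuit of [6], followed by a layer of ANDs and one OR. Thus $O(k)$ connections with weights $\pm1$ suffice at some absolute constant depth.

## 4 Analysis of Optimality

We first show that oblique units in the first layer can be reduced to single bits.

**Lemma 2 (Reduction to bits)** *Fix a network, an interior point $a$ of $C^p$ and a set $J$ of coordinates. For all small $\varepsilon>0$, on the points*

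$$x(z)=a+\sum_{i\in J}(2z_i-1)\varepsilon^ie_i,\qquad z\in\{0,1\}^J,$$

*each first-layer unit is constant or equals $z_i$ or $1-z_i$ for a single $i$. Here $e_i$ is the $i$th coordinate vector.*

*Proof* The argument of the unit is $w_0+\sum_{i\in J}w_i(2z_i-1)\varepsilon^i$. For small $\varepsilon$, its sign is that of its first nonzero term, if there is one. ∎

The *mixed difference* of a function $f$ on a Boolean cube is $\sum_z(-1)^{\sum_iz_i}f(z)$. It vanishes if $f$ does not depend on one of the bits.

For an internal node $v$, let $J_v$ be the set of coordinates tested on the path from the root to $v$, including $v$. Put

$$\rho(T)=\sum_{v\text{ internal}}|J_v|.$$

**Theorem 2 (Two hidden layers)** *Suppose that the splits $(i_v,\alpha_v)$ of $T$ are distinct. Every network with two hidden layers that spans $T$ has at least $\rho(T)$ connections entering its second layer. The NSNT network with redundant conditions removed has at most $4\rho(T)$. In particular, $W_2(k)=\Theta(k^2)$.*

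*Proof* A leaf with parent $v$ is described by at most one lower and one upper bound on each coordinate in $J_v$. A node is the parent of at most two leaves, which gives the upper bound.

For the lower bound, let $\phi_v$ be the indicator of the child cell of $v$ on which $z_v=1$. Choose an interior point $a_v$ whose $i$th coordinate, for each $i\in J_v$, is the last cut on that coordinate along the path to $v$, including $v$. Apply Lemma 2 at $a_v$ with $J=J_v$, and let $\Delta_v$ be the mixed difference over the resulting cube.

For small $\varepsilon$, exactly one point of this cube has $\phi_v=1$, so $\Delta_v\phi_v=\pm1$. Since the splits are distinct, flipping bit $i_v$ of the cube changes no split bit other than $z_v$. Hence $\Delta_v\phi_w=0$ unless $v$ is $w$ or an ancestor of $w$. The matrix $(\Delta_v\phi_w)$ is therefore triangular and nonsingular.

Each $\phi_w$ is an affine combination of the second-layer units $h$, and $\Delta_v$ annihilates constants. So the matrix $(\Delta_vh)$ has rank $k-1$. A nonzero term in the expansion of a nonzero maximal minor gives distinct units $h_v$ with $\Delta_vh_v\ne0$. The unit $h_v$ depends on all $|J_v|$ bits of its cube, so by Lemma 2 it has at least $|J_v|$ inputs. Summing over $v$ proves the lower bound.

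The comb has $\rho(T)=k(k-1)/2$, and the NSNT network always has $O(k^2)$ connections. ∎

For the rest of this section, $T$ is the comb with $n=k-1$ splits, and the network has $W$ connections. Apply Lemma 2 at $a=(1/2,\dots,1/2)$ with all coordinates. Each second-layer unit becomes a threshold function

$$g(z)=\mathbb 1\Big\{w_{g0}+\sum_jw_{gj}z_j\ge0\Big\}.$$

Let $A_j=\{g:w_{gj}\ne0\}$, so that $\sum_j|A_j|\le W$. We identify $z$ with the set $X=\{j:z_j=1\}$. As in the restriction method of [10], the next step uses the signs of the weights.

**Lemma 3 (Switching points)** *Suppose that $|A_j|\le c$ for all $j\in J$. There is a set $J_1\subseteq J$ with $|J_1|\ge2^{-c}|J|$ and the following property. Every second-layer unit $g$ that is nonconstant on the subsets of $J_1$ has a switching point $t_g\in J_1$ such that*

*(i) $g$ is constant on the subsets of $J_1$ that contain $J_1\cap[t_g,n]$;*

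*(ii) $g$ is constant on the subsets of $J_1\cap(t_g,n]$.*

*Proof* Give each $g$ an independent uniform sign. Keep $j\in J$ if $w_{gj}$ has the sign of $g$ for every $g\in A_j$. This has probability at least $2^{-c}$, so some outcome keeps a set $J_1$ of the stated size. On subsets of $J_1$, either $g$ or $1-g$ is increasing. If this increasing function is nonconstant, take $t_g$ to be the largest $t\in J_1$ for which it equals 1 on $J_1\cap[t,n]$. ∎

**Theorem 3 (Three hidden layers)** *Every network with three hidden layers that spans the comb has $W\ge n(\log n-6)/16$. In particular, $W_3(k)=\Theta(k\log k)$.*

*Proof* Let $c=\lceil4W/n\rceil$. Call a third-layer unit *small* if it has at most $c$ inputs, and let $U$ be the linear span of the constants and the small units. At most $n/4$ third-layer units are not small. The functions $E_1,\dots,E_n$ in (2) are linearly independent, so their span meets $U$ in a space of dimension at least $3n/4$. By Gaussian elimination, for at least $3n/4$ indices $i$ there is a function

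$$F_i=E_i+\sum_{j<i}\theta_{ij}E_j\in U. \tag{5}$$

At most $n/4$ indices have $|A_i|>c$. We thus obtain a set $J$ of at least $n/2$ indices satisfying both (5) and $|A_i|\le c$. Let $J_1$ be given by Lemma 3.

For each unit $g$ with a switching point, choose one of the two sides $[1,t_g]$ and $(t_g,n]$ independently and uniformly. Keep $j\in J_1$ if it lies on the chosen side for every such $g\in A_j$. Some outcome keeps a set $J_2$ with

$$|J_2|\ge2^{-c}|J_1|\ge4^{-c}n/2. \tag{6}$$

For $i\in J_2$, consider the cube

$$Q_i=\{\,Y\cup(J_1\cap(i,n])\;:\;Y\subseteq J_2\cap[1,i]\,\}.$$

We claim that if $j\in J_2$, $j>i$ and $g\in A_j$, then $g$ is constant on $Q_i$. This is clear if $g$ has no switching point, and it follows from Lemma 3(i) if $t_g>i$. If $t_g\le i$, then the side chosen for $g$ is $(t_g,n]$, because it contains $j$. Every element of $J_2$ read by $g$ then exceeds $t_g$. So $g(X)=g(X\cap(t_g,n])$ for $X\in Q_i$, and Lemma 3(ii) proves the claim.

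On $Q_i$, the function $E_i$ equals 1 at exactly one point, while $E_j$ does not depend on $z_i$ for $j<i$. So $F_i$ has a nonzero mixed difference on $Q_i$, and by (5) so does some small unit. Let $R_i$ be the set of inputs of that unit which are nonconstant on $Q_i$. Then $|R_i|\le c$. The unit depends on every bit of $Q_i$. Together with the claim, this gives

$$R_i\cap A_j\ne\emptyset\iff j\le i\qquad(i,j\in J_2). \tag{7}$$

We finish with the colouring argument of Hansel [8] and Tuza [18]. Write $J_2=\{j_1<\dots<j_m\}$, and colour the second-layer units red or blue independently and uniformly. For $s<m$, consider the event that $R_{j_s}$ is all red and $A_{j_{s+1}}$ is all blue. The two sets are disjoint by (7), so the event has probability at least $4^{-c}$. For $s<s'$ the two events are incompatible, since $A_{j_{s+1}}$ meets $R_{j_{s'}}$.

Hence $m-1\le4^c$. By (6), $n\le4\cdot16^c$, that is, $c\ge(\log n-2)/4$. The theorem follows from $W\ge(c-1)n/4$. ∎

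At depth four we need a bound that places no restriction on the functions computed by the last two layers. Its proof is a sunflower-type argument, of the kind used for nonadaptive data structures in [7][14].

**Lemma 4 (Finding a minimum)** *Let $a,c\ge1$ be integers, and consider a family of Boolean functions on the subsets $Y$ of a finite ordered set $K$. Suppose that at most $a$ of them depend on any one element. Suppose also that, for each $i\in K$, the values of a set $R_i$ of at most $c$ of them determine whether $i=\min Y$. Then, with $N=2^{c+1}$,*

$$|K|\le4N^2(8acN^2)^c.$$

*Proof* Suppose not, and put $\delta=1/(4cN^2)$. We maintain a nonempty set $K'\subseteq K$ and a set $G$ contained in $R_i$ for all $i\in K'$. Initially $K'=K$ and $G=\emptyset$.

Call a function *broad* if it depends on at least $\delta|K'|$ elements of $K'$. There are at most $a/\delta$ broad functions. If at least half of the $i\in K'$ have a broad function in $R_i\setminus G$, then one such function is shared by at least $\delta|K'|/(2a)$ of them. Add it to $G$, replace $K'$ by these elements, and repeat.

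Since $|G|\le c$, this stops after at most $c$ steps, and then $|K'|>4N^2$. Let $K''$ consist of the $i\in K'$ with no broad function in $R_i\setminus G$. Then $|K''|>|K'|/2>2N^2$.

Call an ordered pair $(i,j)$ from $K''$ *bad* if $i=j$ or some function in $R_i\setminus G$ depends on $j$. A uniform pair is bad with probability less than $1/(2N^2)+2c\delta=1/N^2$. Sampling $N$ elements independently and using the union bound, we find $i_1<\dots<i_N$ such that no two of them form a bad pair in either order.

Put $Y_s=\{i_s,\dots,i_N\}$. Since $N>2^{|G|}$, there are $s<t$ such that every function in $G$ takes the same value on $Y_s$ and $Y_t$. So does every function in $R_{i_t}\setminus G$, because it does not depend on $i_s,\dots,i_{t-1}$. But $i_t$ is the minimum of $Y_t$ and not of $Y_s$, a contradiction. ∎

**Theorem 4 (Four hidden layers)** *For every neural tree of depth four for the comb, the number $c=\max(2,\lceil8W/n\rceil)$ satisfies*

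$$\log n<6c\,(2c+2)^{2c}. \tag{8}$$

*In particular, $W_4(k)=\Theta(k\log\log k/\log\log\log k)$.*

*Proof* Let $R_i$ be the set of third-layer units read by the unit computing $E_i$. Since $W\le cn/8$, at least $3n/4$ indices $j$ have both $|A_j|\le c$ and $|R_j|\le c$. Call these indices *good*. Define

$$m_0=2^{6c},\qquad m_{r+1}=m_r^{2c+2}.$$

Suppose that (8) fails, so that $m_{2c}\le n$.

The *fan-out* of a second-layer unit is the number of units that read it. For a good $j$, the fan-outs of the units in $A_j$ meet at most $c$ of the $2c$ ranges $(m_r,m_{r+1}]$ with $0\le r<2c$. Some range $(m,M]$, with $M=m^{2c+2}\le n$, is therefore avoided by at least half of the good indices. Apply Lemma 3 to these indices to obtain $J_1$ with $|J_1|\ge n2^{-c-2}$.

Call a second-layer unit *heavy* if its fan-out exceeds $M$. The number $s$ of heavy units is at most $W/M$, so $s+1\le cn/M$. Deleting their switching points cuts $J_1$ into at most $s+1$ runs of consecutive elements. The longest run $K$ satisfies

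$$|K|+1\ge\frac{|J_1|}{s+1}\ge\frac{M}{c\,2^{c+2}}>2m^{2c+1}, \tag{9}$$

where we used $c2^{c+3}<2^{6c}\le m$.

Restrict the network to the inputs $Y\cup(J_1\cap(\max K,n])$ with $Y\subseteq K$. The switching point of a heavy unit, if it has one, lies above $\max K$ or below $\min K$. By Lemma 3, every heavy unit is constant on these inputs. For $j\in K$, the other units in $A_j$ have fan-out at most $m$. So at most $cm$ third-layer units depend on $j$.

For $i\in K$, the units in $R_i$ determine $E_i=\mathbb 1\{i=\min Y\}$. Lemma 4 therefore applies with $a=cm$. For $c\ge2$ we have $4N^2=2^{2c+4}\le m$ and $8c^2N^2\le2^{3c+6}\le m$, so the lemma gives $|K|\le m^{2c+1}$. This contradicts (9) and proves (8).

Finally, (8) implies $\log\log n=O(c\log c)$, so $c=\Omega(\log\log n/\log\log\log n)$. Theorem 1 gives the matching upper bound. ∎

## 5 Comparison with the NSNT Construction

Table 1 collects the results.

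**Table 1** Worst-case number of connections for a tree with $k$ leaves, up to constant factors.

| Hidden layers | Necessary | Sufficient |
|---|---|---|
| 2 | $k^2$ | $k^2$ (NSNT) |
| 3 | $k\log k$ | $k\log k$ |
| 4 | $k\log\log k/\log\log\log k$ | $k\log\log k/\log\log\log k$ |
| 5 | $k$ | $k\log^*k$ |
| fixed $L\ge6$ | $k$ | $k$ |

At depth two, the comparison is sharper when the splits are distinct and no path tests a coordinate twice. The number of connections entering the second NSNT layer is the sum of the leaf depths, which then equals $\rho(T)+k-1$. By Theorem 2, it exceeds the optimum by less than one connection per leaf.

For the comb, the order is known at every depth. Theorems 1–4 settle depths two to four. At depth five, order the leaves as in (2). The split bits are then flags for single leaves, with the constant 1 for the last leaf, and their ORs are flags for intervals. The five-layer construction with $m=1$ gives $O(k)$ connections.

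The comb uses $k-1$ features. In smaller dimension $p$, the upper bounds improve as follows. Repeatedly cut off a lowest subtree with at least $p$ remaining internal nodes. This divides the internal nodes into connected pieces of at most $2p-1$ nodes, of which at most $k/p$ do not contain the root. Each piece is a tree with at most $2p$ leaves, and the pieces have at most $2k$ leaves in total. The cell at the top of a piece is a conjunction of at most $2p$ split bits, and the root piece needs no such test. Merging conjunctions as in (4) gives

$$W_L(T)=O\big(k\,(1+\gamma_L(2p))\big)\qquad\text{for each fixed }L\ge3 .$$

For example, three hidden layers need only $O(k\log(2p))$ connections.

## 6 Conclusions and Discussions

The classical neural tree is as sparse as two hidden layers allow, up to a constant factor, once its redundant conditions are removed. Each of the third, fourth and fifth layers lowers the worst-case order. At six layers, the number of connections is proportional to the number of leaves, whatever the shape of the tree and the dimension.

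We have not decided whether five layers suffice for linear size, so the least such depth is either five or six. The lower bound at depth four uses one unit per leaf, whereas those at depths two and three hold for all spanning networks. All our lower bounds concern exact representation by threshold units, and they do not cover smooth units used to transmit real numbers. How the deeper networks behave under gradient training remains to be studied.
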